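# Generalized Inference on Regular Boltzmann Trees Forgets I.I.D. Soft Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized inference fixes the marginals of the observed nodes instead of their values. We ask how much of the randomness in these marginals reaches distant hidden nodes. We study Boltzmann machines on $d$-ary trees with i.i.d. observed marginals at the leaves. The weights and biases are bounded, and are chosen independently at each node from a law depending only on its height. With hard evidence the root can remain random at every depth, which is the spin glass phase. We prove that this phase disappears once a leaf has positive probability of being soft and attached by a nonzero weight. The variance that the evidence induces at the root is then summable in the depth $n$, however large the bound on the weights. For zero biases, a common weight $\beta>0$ and symmetric, nonconstant evidence of this kind, the variance is asymptotic to a constant times $\min(r,1/r)^n$, provided $r=d\tanh^2\beta\neq1$.

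## 1 Introduction

Teh and Welling [1] define the generalized posterior as the distribution closest to the prior, in KL divergence, among those with prescribed marginals at the observed nodes. When these marginals are delta functions it is the ordinary posterior. They also note a difference between the two cases: a hard observation absorbs incoming messages, while a soft one bounces them back. In their experiments the observed marginals are drawn at random. This suggests a question. What does bouncing do to the sampling noise in the evidence?

For hard evidence on a tree the fate of the noise is well understood. Independent random values at the leaves influence the root at all depths once the weights pass the Kesten–Stigum threshold [2, 3]. One might expect softening the evidence to shift this threshold. We show that it removes it. On regular trees with binary variables, bounded and statistically homogeneous levels, and i.i.d. evidence, any positive fraction of soft observations makes the root marginal concentrate. The reason is that bouncing is a negative feedback, and it is amplified along the tree by the same factors that amplify the noise.

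Section 2 sets up the model and reviews earlier work. Section 3 derives a recursion for the response of a subtree to clamping. Section 4 proves the concentration theorem, and section 5 finds exact rates for machines without biases. Each theorem is stated at the end of the argument that proves it.

## 2 Generalized Inference with Random Evidence

In this section we define the model and relate it to the literature. Take the complete $d$-ary tree of depth $n$, with $d\ge2$ and root $o$. The leaves have height $0$ and are observed. The other nodes form the hidden set $H$. The variables are $x_v\in\{-1,1\}$, and the prior is

$$P(x)\propto\exp\sum_{v\in H}\Big(h_vx_v+\sum_{c\in \mathrm{ch}(v)}W_cx_vx_c\Big),\tag{1}$$

where $\mathrm{ch}(v)$ is the set of children of $v$. Each leaf $i$ has an observed mean $a_i\in[-1,1]$, and is called *hard* if $|a_i|=1$ and *soft* otherwise. The generalized posterior $Q$ minimizes $KL(Q\|P)$ subject to $E_Qx_i=a_i$ at every leaf. Biases at the leaves would not affect $Q$. We write $m_v=E_Qx_v$, and $m^{(n)}$ for the value of $m_o$ at depth $n$.

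We make the following assumptions throughout.

- The blocks $(h_v,(W_c)_{c\in\mathrm{ch}(v)})$ are independent, with entries in $[-\beta,\beta]$ for some $\beta>0$. The law of a block depends only on the height of $v$, and not on $n$.
- The $a_i$ are i.i.d. with law $\nu$, and are independent of the blocks.

The blocks may be deterministic. Zero weights are allowed, so Galton–Watson trees with bounded offspring are included. The *softness* of the evidence is

$$s=\mathbb E\sum_{c\in\mathrm{ch}(u)}(1-a_c^2)\tanh^2W_c,\qquad u\text{ of height }1.\tag{2}$$

Let $\theta=\tanh\beta$. Positive constants $c,C$ may change from line to line, and until section 5 they depend only on $d$ and $\beta$. We write $X\asymp Y$ for $cY\le X\le CY$.

Suppose that all biases are zero, all weights equal $\beta$, and $\nu$ is uniform on $\{-1,1\}$. This is the Bethe lattice spin glass of Chayes, Chayes, Sethna and Thouless [2]. Their work, completed at the critical point by Pemantle and Peres [3, Theorem 2.5], shows that

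$$m^{(n)}\to0\text{ in probability}\quad\Longleftrightarrow\quad d\theta^2\le1.\tag{3}$$

This is the closest earlier result to ours. Biases are treated in [4], where the glass phase is identified by a diverging susceptibility.

Marginal constraints have been studied as soft evidential update [5], as mirror belief propagation [6] and as multi-marginal optimal transport [7], mainly with a view to computing $Q$. Stability under many constraints placed along a time axis is studied in [8]. A single constraint on the total magnetization is studied in [9], below the reconstruction threshold. We know of no analogue of (3) for soft evidence.

The posterior $Q$ is obtained from $P$ by conditioning on the hard leaves and adding a bias, a Lagrange multiplier, at each soft leaf [1]. So belief propagation is exact for $Q$. Its update along the edge above $c$ is the odd function

$$f_c(y)=\operatorname{atanh}(\tanh W_c\tanh y),\qquad f_c'(y)=\frac{\tanh W_c}{1+(1-\tanh^2W_c)\sinh^2y},\tag{4}$$

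which satisfies $|f_c|\le\beta$, $|f_c'|\le\theta$ and $|f_c''|\le2|f_c'|$. Let $t_v=\operatorname{atanh}m_v$. Let $y_c$ be the field at $c$ without the message from its parent $v$, and let $U_c$ be the message from $c$ to $v$. Then

$$U_c=f_c(y_c),\qquad t_c=y_c+f_c(t_v-U_c),\qquad y_v=h_v+\sum_{c\in\mathrm{ch}(v)}U_c,\tag{5}$$

and $t_o=y_o$. At a soft leaf $t_c$ is prescribed, and the middle equation is the bouncing step of [1]. At a hard leaf $y_c=t_c=\pm\infty$. Every hidden node has $|t_v|\le K$, where $K=(d+2)\beta$.

## 3 Responses to Clamping

Because messages bounce, $U_c$ depends on evidence outside the subtree of $c$. In this section we recover independence between subtrees by clamping marginals, as the algorithm of [1] does. The resulting messages are functions, as in min-sum propagation for convex problems [10].

Clamp the field of $v$ to $t\in\mathbb R$. We define its *response* recursively by $\Gamma_v(t)=h_v+\sum_cU_c(t)$, where $U=U_c(t)$ and $\tau=\tau_c(t)$ solve

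$$U=f_c(y),\qquad \tau=y+f_c(t-U),\qquad\begin{cases}y=\Gamma_c(\tau)&c\text{ hidden},\\ \tau=\operatorname{atanh}a_c&c\text{ a soft leaf}.\end{cases}\tag{6}$$

For a hard leaf $U_c(t)=a_cW_c$. We call $k_v(t)=-\Gamma_v'(t)$ the *stiffness* of $v$.

Let $L=4(1-\theta^2)^{-2}(1-\theta)^{-1}$, and let $\mathcal G$ be the set of $C^2$ functions on $\mathbb R$ with

$$|\Gamma|\le(d+1)\beta,\qquad0\le-\Gamma'\le\frac{d\theta^2}{1-\theta^2},\qquad|\Gamma''|\le-L\Gamma'.\tag{7}$$

This set is convex and contains $0$. We show that the recursion is well defined on it and preserves it.

Let $\Gamma_c\in\mathcal G$. Since $\Gamma_c$ is nonincreasing, the last two equations of (6) make $y$ a 1-Lipschitz function of $f_c(t-U)$. The same holds at a soft leaf. So $U$ is the unique fixed point of a $\theta^2$-contraction, and the solution is $C^2$ by the implicit function theorem. Put $\rho=f_c'(y)f_c'(t-U)\in[0,\theta^2]$. For hidden $c$ put $k=k_c(\tau)$ and

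$$D=1+(1-\rho)k,\qquad\alpha=\frac{f_c'(y)}D,\qquad\gamma=\frac{f_c'(t-U)}D,\qquad\kappa=\frac{\rho k}D.\tag{8}$$

Note that $|\alpha|,|\gamma|\le\theta$ and $|\tau|\le K$. Let $\Gamma_c$ depend on a parameter $\epsilon$, and let $g=\partial_\epsilon\Gamma_c(\tau)$. Differentiating (6) gives $dy=-k\gamma\,dt+(g/D)\,d\epsilon$, and hence

$$dU=-\kappa\,dt+\alpha g\,d\epsilon,\qquad d\tau=\gamma\,dt+\frac{1-\rho}{D}\,g\,d\epsilon.\tag{9}$$

For a soft leaf we get $dy/dt=-f_c'(t-U)/(1-\rho)$, and $U'=-\kappa$ with $\kappa=\rho/(1-\rho)$. For a hard leaf $\kappa=0$.

In all cases $0\le\kappa\le\theta^2/(1-\theta^2)$, so $\Gamma_v$ satisfies the first two conditions of (7). The derivatives of $y$ and of $t-U$ are at most $1/(1-\theta^2)$ in absolute value, so $|\rho'|\le4\rho/(1-\theta^2)$. Also $\rho\,\partial_\rho\kappa=(1+\kappa)\kappa$, and for hidden $c$ we have $k\,\partial_k\kappa=\kappa/D$ and $|dk/dt|\le\theta Lk$. Therefore

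$$|\kappa'|\le\big(4(1-\theta^2)^{-2}+\theta L\big)\kappa=L\kappa,$$

and $\Gamma_v\in\mathcal G$. By induction on the height, the solution of (5) satisfies $y_v=\Gamma_v(t_v)$ and $t_c=\tau_c(t_v)$.

Next let $v=w_0,w_1,\dots,w_j=u$ be a descending path of hidden nodes. A field $t$ at $v$ determines fields $t_{w_i}=\tau_{w_i}(t_{w_{i-1}})$ along it. Define the *gain* $A_{vu}(t)=\prod_{i=1}^j\alpha_{w_i}$, with $A_{vv}=1$. By (9), a perturbation of $\Gamma_u$ reaches $v$ as

$$\partial_\epsilon\Gamma_v(t)=A_{vu}(t)\,\partial_\epsilon\Gamma_u(t_u).\tag{10}$$

The same gains carry the stiffness. The two-spin distribution proportional to $\exp(W_cx_vx_c+(t-U)x_v+yx_c)$ has means $\tanh t$ and $\tanh\tau$. Its covariance is the derivative of either mean with respect to the other bias, so

$$\frac{f_c'(y)}{\cosh^2t}=\frac{f_c'(t-U)}{\cosh^2\tau}.$$

Since $\kappa=(\rho/D^2)\,kD$, it follows that

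$$\kappa\cosh^2t=\alpha^2\big(k+(1-\rho)k^2\big)\cosh^2\tau.$$

We sum over children and iterate on the term linear in $k$. Writing $|u|$ for the height of $u$, we obtain

**Theorem 1** *Every response lies in $\mathcal G$, and the root field of $Q$ solves $t_o=\Gamma_o(t_o)$. For $1\le l<|v|$, with sums over descendants of $v$,*

$$k_v(t)\cosh^2t=\sum_{|u|=l}A_{vu}(t)^2\,k_u(t_u)\cosh^2t_u+\sum_{l\le|u|<|v|}(1-\rho_u)A_{vu}(t)^2\,k_u(t_u)^2\cosh^2t_u.\tag{11}$$

The first sum shows that stiffness is transmitted by the squared gains, which by (10) also transmit variance. The second sum has a contribution from every intermediate height. Since the left side is bounded at $t=0$, these contributions must share a fixed budget.

## 4 Forgetting the Evidence

In this section we turn (11) into a variance bound. The difficulty is that $A_{vu}$ depends on the evidence below $u$. Subsection 4.1 shows that this dependence costs only a constant factor, whatever the length of the path. Subsection 4.2 bounds the total influence, and subsection 4.3 bounds the variance.

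### 4.1 Separating a path from its subtree

Fix a path $v=w_0,\dots,w_j=u$ of hidden nodes. We compare two choices of the pair $(t,\Gamma_u)\in[-K,K]\times\mathcal G$, recomputing the responses of the ancestors of $u$ in each case. Let $\Delta$ denote the difference between the two choices, and $\|\cdot\|$ the supremum norm on $\mathbb R$. Integrating (9) along segments in $\mathcal G$ gives

$$\|\Delta\Gamma_{w_{i-1}}\|\le\theta\|\Delta\Gamma_{w_i}\|,\qquad|\Delta t_{w_i}|\le\theta|\Delta t_{w_{i-1}}|+\|\Delta\Gamma_{w_i}\|.$$

Hence $\|\Delta\Gamma_{w_i}\|\le C\theta^{j-i}$ and $|\Delta t_{w_i}|\le C(\theta^i+\theta^{j-i})$. Second derivatives are bounded in $\mathcal G$, so Landau's inequality $\|g'\|^2\le4\|g\|\,\|g''\|$ gives $\|\Delta k_{w_i}\|\le C\theta^{(j-i)/2}$.

It follows that on the $i$th edge the three numbers $y$, $t-U$ and $k$ change by at most $C(\theta^i+\theta^{(j-i)/2})$. By (4) and (8), $\alpha_{w_i}$ is $\tanh W_{w_i}$ times a positive factor whose logarithm is a Lipschitz function of these three numbers. The changes have a bounded sum over $i$. So the two values of $A_{vu}$ have the same sign and agree up to a constant factor.

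In particular, $|A_{vu}(t)|$ is comparable to its value at $t=0$, $\Gamma_u=0$. That value is independent of the *subtree at $u$*, by which we mean the blocks of $u$ and its hidden descendants together with the evidence below $u$.

For the tree of depth $n$ and $1\le l\le n$, define

$$M_p(n,l)=\mathbb E\sum_{|u|=l}|A_{ou}(0)|^p.$$

If $w$ is a hidden node below $u$, then $|A_{ow}(0)|=|A_{ou}(0)A_{uw}(t_u)|\asymp|A_{ou}(0)|\,|A_{uw}(0)|$. The last factor depends only on the subtree at $u$, which has the law of a tree of depth $|u|$. We have shown the following.

**Theorem 2** *Changing $t\in[-K,K]$ and $\Gamma_u\in\mathcal G$ multiplies $A_{vu}(t)$ by a factor in $[c,C]$. If $Y\ge0$ depends only on the subtree at $u$, and $p\ge1$, then*

$$\mathbb E\big[|A_{vu}(0)|^pY\big]\asymp\mathbb E|A_{vu}(0)|^p\;\mathbb EY,\qquad M_p(n,1)\asymp M_p(n,l)\,M_p(l,1),\tag{12}$$

*with constants depending only on $d$, $\beta$ and $p$.*

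### 4.2 Summing over heights

Let $I_n=M_2(n,1)$ be the total influence of the nodes of height one. Let $\mu_n=\mathbb E\,k_o(0)$ be the mean stiffness of the root at depth $n$. By (7), $\mu_n\le C$, and $k_u(t)\asymp k_u(0)$ for $|t|\le K$. We take expectations in (11) at $t=0$, and use (12) and Jensen's inequality. The two sums give

$$\mu_n\ge c\,M_2(n,l)\,\mu_l,\qquad\qquad\mu_n\ge c\sum_{l=1}^{n-1}M_2(n,l)\,\mu_l^2.\tag{13}$$

Softness enters only through $\mu_1$. At a soft leaf with $t=0$ we have $\kappa\ge\rho$, $|U|\le\beta$ and $|y-\operatorname{atanh}a_c|\le\beta$. Since $|f_c'(y)|\ge|\tanh W_c|/\cosh^2y$, this gives $\mu_1\ge cs$.

Assume $s>0$. If some $I_l$ vanishes then so do all later ones, by (12). So we need only consider those $n\ge2$ for which $I_1,\dots,I_n$ are positive. Put

$$T_n=\sum_{l=1}^{n-1}\frac{\mu_l^2}{I_l}.$$

By (12), $M_2(n,l)\ge cI_n/I_l$. The second inequality in (13) therefore gives $\mu_n\ge c_0I_nT_n$ for a constant $c_0>0$. This has two consequences:

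$$I_nT_n\le C,\qquad T_{n+1}=T_n+\frac{\mu_n^2}{I_n}\ge T_n\big(1+c_0^2I_nT_n\big).$$

Together they imply

$$\frac1{T_n}-\frac1{T_{n+1}}\ge\frac{c_0^2I_n}{1+c_0^2I_nT_n}\ge cI_n.$$

The left side telescopes. Since $I_1=1$ and $T_2=\mu_1^2$, we conclude that

$$\sum_{n\ge1}I_n\le\frac C{s^2}.\tag{14}$$

### 4.3 From influence to variance

Fix the blocks and a hidden node $v$ of height $l$. Resample the evidence below one node $u$ of height one, and interpolate linearly between the old and new $\Gamma_u$ with a parameter $\epsilon\in[0,1]$. Let $w$ be the lowest common ancestor of $u$ and $v$, possibly $v$ itself.

By (10) and Theorem 2, on $[-K,K]$ we have $|\partial_\epsilon\Gamma_w|\le X$, where $X=C|A_{wu}(0)|$. At the $i$th ancestor of $w$ the corresponding bound is $\theta^iX$. At the root,

$$\frac{dt_o}{d\epsilon}=\frac{\partial_\epsilon\Gamma_o(t_o)}{1+k_o(t_o)}.\tag{15}$$

Descending with (9) gives $|dt_w/d\epsilon|\le X\sum_{i\ge0}\theta^{2i}$. Below $w$ on the way to $v$ no response changes, so each further step contracts by $\theta$. The resampling thus changes $m_v$ by at most $C\theta^{|w|-l}|A_{wu}(0)|$.

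The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of its expected squared changes under resampling. Writing $\mathcal B$ for the collection of blocks, it yields

$$\mathbb E\operatorname{Var}(m_v\mid\mathcal B)\le C\sum_{j=l}^n\theta^{2(j-l)}I_j.$$

Combining this with (14) proves our main result.

**Theorem 3** *Under the assumptions of section 2, suppose that $s>0$. Then*

$$\sum_{n\ge1}\mathbb E\operatorname{Var}\big(m^{(n)}\mid\mathcal B\big)\le\frac{C(d,\beta)}{s^2}.\tag{16}$$

*Moreover, in a tree of any depth $n$, any nodes $v_1,\dots,v_n$ of heights $1,\dots,n$ satisfy $\sum_l\mathbb E\operatorname{Var}(m_{v_l}\mid\mathcal B)\le C(d,\beta)/s^2$.*

There is no smallness condition on $\beta$ and no symmetry assumption. By (16), $m^{(n)}-\mathbb E[m^{(n)}\mid\mathcal B]\to0$ almost surely, however the trees of different depths are coupled. The variance in (16) includes the part due to the hard leaves. So a sparse set of soft observations also erases the sampling noise of all the hard ones.

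## 5 Rates for Machines without Biases

In this section all biases are zero and all weights equal $\beta$. We assume that $\nu$ is symmetric, is not concentrated on $\{-1,1\}$, and is not the point mass at $0$. Constants may now depend on $\nu$. Put

$$r=d\theta^2,\qquad k_*=\frac{\max(r-1,0)}{1-\theta^2},\qquad\theta_*=\frac{\theta}{1+(1-\theta^2)k_*}=\min\Big(\theta,\frac1{d\theta}\Big).$$

Let $\xi_n=\Gamma_o(0)$ and $k_n=k_o(0)$ at depth $n$, and let $\sigma_n=\|\xi_n\|_2$. By symmetry, $\xi_n$, $m^{(n)}$ and each $U_c(0)$ have mean zero.

Reveal the evidence below the nodes of height one, one node at a time. By (10) and Theorem 2, the martingale increment of $\xi_n$ belonging to $u$ has $L^p$ norm at most $C\|A_{ou}(0)\|_p$. The inequalities of Burkholder and Minkowski give, for $p\ge2$,

$$\|\xi_n\|_p^2\le C_p\sum_{|u|=1}\|A_{ou}(0)\|_p^2=C_p\,d^{n-1}\Big(\frac{M_p(n,1)}{d^{n-1}}\Big)^{2/p}.\tag{17}$$

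In particular $\sigma_n^2\le CI_n\to0$.

Now solve (6) at $t=0$ for a hidden child with $\Gamma_c(0)=\xi$ and $k_c(0)=k$. Here $\tau=y-f_c(f_c(y))$ lies between $0$ and $y$. Since $\Gamma_c$ is nonincreasing, $y$ lies between $0$ and $\xi$. Taylor expansion, using (7), gives

$$U_c(0)=\frac{\theta\xi}{1+(1-\theta^2)k}+O(\xi^2),\qquad\kappa=F(k)+O(|\xi|),\qquad F(k)=\frac{\theta^2k}{1+(1-\theta^2)k}.\tag{18}$$

We also have $|\tau_c(t)|\le|\xi|+\theta|t|$. So if the root is clamped at $0$, all fields within a fixed distance of it tend to zero in probability as the depth grows. Fix $j$, and suppose that along some sequence $n\to\infty$ each of $k_n,\dots,k_{n+j-1}$ tends in probability to the same constant $\bar k$. By (8) and bounded convergence, along that sequence

$$M_p(n+j,n)\to d^j\Big(\frac{\theta}{1+(1-\theta^2)\bar k}\Big)^{pj}.\tag{19}$$

### 5.1 The limiting stiffness

We claim that $\|k_n-k_*\|_2\to0$. We also claim that this convergence is exponential if $r\ne1$ and $\sigma_n$ decays exponentially.

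Suppose $r\le1$. By (18) and the concavity of $F$, we have $\mu_{n+1}\le dF(\mu_n)+C\sigma_n$. Here $dF(\mu)\le r\mu$, and $dF(\mu)<\mu$ for $\mu>0$. Both claims follow, since $\|k_n\|_2^2\le C\mu_n$.

Suppose $r>1$. We first show that $\inf_n\mu_n>0$. On an edge to a hidden child, $\rho$ is bounded below when $t=0$. Hence $\mu_{n+1}\asymp\mu_n$, and all $\mu_n$ are positive. By (13), $\mu_{n+j}\ge cM_2(n+j,n)\mu_n$, with $c$ independent of $j$. Fix $j$ with $cr^j>1$. There are then $\eta>0$ and $N$ such that

$$n\ge N\text{ and }\mu_n<\eta\quad\Longrightarrow\quad\mu_{n+j}\ge\mu_n.$$

Otherwise there would be a sequence of exceptions with $\mu_n\to0$, contradicting (19) with $\bar k=0$. If instead $\mu_n\ge\eta$, then $\mu_{n+j}\ge C^{-j}\eta$. So $\mu_{n+j}\ge\min(\mu_n,C^{-j}\eta)$ for all $n\ge N$, and the infimum is positive.

Next, applying $F$ cannot increase the coefficient of variation of a bounded variable $X\ge0$ with positive mean. To see this, let $Z=X/\mathbb EX$ and $Y=F(X)/\mathbb EF(X)$. Since $F(x)/x$ decreases, $Z-Y$ is nonpositive for $X$ below some $x_0$ and nonnegative above it. The sum $Z+Y$ increases with $X$. If $b$ is its value at $x_0$, then

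$$\mathbb E(Z^2-Y^2)=\mathbb E[(Z-Y)(Z+Y-b)]\ge0.$$

By (18), $k_{n+1}$ is a sum of $d$ independent copies of $F(k_n)$, up to an error of $L^2$ norm at most $C\sigma_n$. As $\mu_n$ is bounded below, the coefficient of variation $\zeta_n$ of $k_n$ is bounded, and

$$\zeta_{n+1}\le\zeta_n/\sqrt d+C\sigma_n,\qquad\mu_{n+1}=dF(\mu_n)+O(\zeta_n+\sigma_n).$$

Hence $\zeta_n\to0$. The map $dF$ is increasing, lies above the diagonal on $(0,k_*)$, and lies below it on $(k_*,\infty)$. Taking lower and upper limits gives $\mu_n\to k_*$. Finally $dF'(k_*)=1/r<1$, so both recursions converge exponentially if $\sigma_n$ does. This proves the claims.

### 5.2 The variance at the root

We can now use (19) with $\bar k=k_*$. By (12), for each $j$ and all large $n$, the ratio $M_p(n+j,1)/M_p(n,1)$ is within a constant factor of $(d\theta_*^p)^j$. The constant does not depend on $j$. Letting $n\to\infty$ and then $j\to\infty$ gives

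$$M_p(n,1)=(d\theta_*^p)^n\,e^{o(n)}.\tag{20}$$

By (17), therefore, $\|\xi_n\|_p^2\le(d\theta_*^2)^ne^{o(n)}$ for every $p\ge2$.

For a lower bound, choose $a\in(0,1)$ with $\nu([a,1])>0$. The message of a leaf increases strictly with its observed mean, because

$$\frac{\partial U}{\partial\operatorname{atanh}a_c}=\frac{f_c'(y)}{1-\rho}>0.\tag{21}$$

Let $u$ have height one. Changing the means below $u$ from all at most $-a$ to all at least $a$ raises $\Gamma_u$ by at least a positive constant on $[-K,K]$. All gains are positive, so by (10) and Theorem 2 the conditional expectation of $\xi_n$ given these means rises by at least $c\,\mathbb EA_{ou}(0)$. Both kinds of configuration have fixed positive probability. The conditional expectations for different $u$ are centered and independent, so Bessel's inequality gives

$$\sigma_n^2\ge c\sum_{|u|=1}\big(\mathbb EA_{ou}(0)\big)^2=c\,\frac{M_1(n,1)^2}{d^{n-1}}>0.$$

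With (20), this shows that $\sigma_n^2=(d\theta_*^2)^ne^{o(n)}$. Note that $d\theta_*^2=\min(r,1/r)$.

Let $r\ne1$. Then $\sigma_n$ decays exponentially, and hence so does $\|k_n-k_*\|_2$. The messages into the root at $t=0$ are independent and centered, so (18) gives

$$\sigma_{n+1}^2=d\theta_*^2\sigma_n^2+O\big(\|\xi_n\|_4^2\,\|k_n-k_*\|_2+\|\xi_n\|_3^3\big).$$

By the moment bounds, the error is exponentially small relative to $\sigma_n^2$. So $\sigma_n^2/(d\theta_*^2)^n$ has a positive finite limit. The equation $t_o=\Gamma_o(t_o)$ gives $m^{(n)}=\xi_n/(1+k_n)+O(\xi_n^2)$, and the same error estimate shows that $\operatorname{Var}m^{(n)}\sim\sigma_n^2/(1+k_*)^2$. For $r=1$ we use only $|m^{(n)}|\asymp|\xi_n|$, which holds because stiffnesses and fields are bounded.

We can also measure the response to a common shift of the evidence. Add $\epsilon$ to $\operatorname{atanh}a_i$ at every soft leaf, and let $\chi_n=\mathbb E\,\partial_\epsilon m^{(n)}$ at $\epsilon=0$. By (21), a node $u$ of height one has $\partial_\epsilon\Gamma_u\asymp\sum_{c\in\mathrm{ch}(u)}(1-a_c^2)$ on $[-K,K]$. Then (10), (15) and Theorem 2 give $\chi_n\asymp M_1(n,1)$. We have proved

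**Theorem 4** *Let all biases be zero and all weights equal $\beta>0$. Let $\nu$ be symmetric, not concentrated on $\{-1,1\}$, and not the point mass at $0$. If $r=d\theta^2\ne1$, there is a constant $c_*\in(0,\infty)$, depending on $d$, $\beta$ and $\nu$, such that*

$$\operatorname{Var}m^{(n)}\sim c_*\min(r,1/r)^n.\tag{22}$$

*If $r=1$, the variances are summable and equal $e^{-o(n)}$. In all cases $\chi_n=\min(d\theta,1/\theta)^ne^{o(n)}$.*

Both exponents are unchanged when $\theta$ is replaced by $1/(d\theta)$. Above the threshold, stronger weights make the root forget the noise faster. This is not because the root ignores its evidence: whenever $d\theta>1$, its response to a common shift grows exponentially with the depth.

Finally, the only symmetric law with $s=0$ is the uniform law on $\{-1,1\}$. So Theorem 3 and the cited result (3) together give a dichotomy.

**Theorem 5** *Let all biases be zero and all weights equal $\beta$, with $d\tanh^2\beta>1$. Let $\nu$ be any symmetric law on $[-1,1]$. Then $m^{(n)}\to0$ in probability if and only if $\nu$ gives positive mass to $(-1,1)$.*

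## 6 Discussion

On a fixed graph, ordinary inference is the hard limit of generalized inference. On deep trees this limit is singular. In the setting of Theorem 5, start from fair hard evidence and replace each observation by the uniform marginal with probability $\delta$. At fixed depth the spin glass is recovered as $\delta\to0$. For every fixed $\delta>0$, the root marginal becomes uniform as the depth grows. The Kesten–Stigum threshold remains only as the weight at which the forgetting is slowest.

Several questions remain open. Our proof uses binary variables in Theorem 2, since with more states the gains are matrices and their products can cancel. We have not found the exact rate at $r=1$. We have not treated graphs with cycles, such as the grids used in [1]. It would also be interesting to know what happens when the evidence is sampled from the prior and then softened, so that it carries a signal about the root as well as noise.
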